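\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic,float}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\M}{\mathcal{M}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\dom}{dom}

\title{A Short Convergence Proof of the Preconditioned Proximal Point Algorithm
for Solving Exclusive Lasso Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Lin, Yuan, Sun and Toh proved that their preconditioned proximal point algorithm for exclusive lasso models converges globally, at an asymptotically superlinear rate. Their analysis relies on the convergence theory for maximal monotone operators and on error bounds for polyhedral multifunctions. We give a short, self-contained proof that needs neither. The convergence theorem follows from a single inequality, evaluated at the new iterate and at a solution, and the resulting contraction factor is smaller than the original one whenever the relative tolerance is positive. The error bound assumed in the theorem is then verified for every piecewise linear-quadratic regularizer by a direct compactness argument, without Hoffman's bound or Robinson's theorem.
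\end{abstract}

\noindent\textbf{AMS classification:} 90C25; 90C31; 65K05

\section{Introduction}\label{sec:intro}

Let $A\in\R^{m\times n}$, $c\in\R^n$ and $\lambda>0$. This paper concerns the regularized model
\begin{equation}\label{eq:model}
\min_{x\in\R^n}\ \Big\{f(x):=h(Ax)-\langle c,x\rangle+\lambda p(x)\Big\},
\end{equation}
in which the loss $h:\R^m\to\R$ is convex and the regularizer $p:\R^n\to(-\infty,+\infty]$ is closed, proper and convex. The motivating example is the weighted exclusive lasso regularizer \cite{Kow,ZJH}
\[
\Delta^{\mathcal G,w}(x):=\sum_{g\in\mathcal G}\Big(\sum_{i\in g}w_i|x_i|\Big)^2,
\]
where $\mathcal G$ is a partition of $\{1,\dots,n\}$ and the weights $w_i$ are positive.

Lin, Yuan, Sun and Toh \cite{LYST} solve \eqref{eq:model} by a preconditioned proximal point algorithm (PPA) whose subproblems are stopped by a duality gap test. Their main theorem \cite[Theorem 2.1]{LYST} gives convergence of the iterates and, under an error bound condition, an explicit contraction factor for every iteration. They verify this condition for piecewise linear-quadratic regularizers in \cite[Proposition 2.3]{LYST}. The two results together give the superlinear convergence of the method on exclusive lasso models.

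The proof of the theorem in \cite{LYST} converts the gap tests into Rockafellar's criteria \cite{Roc76} and then quotes two theorems of Li, Sun and Toh \cite{LST}. In those theorems, convergence comes from firm nonexpansiveness of the resolvent and maximality of the operator. The rate comes from a chain of estimates, following Luque \cite{Luq}, around the projection of the exact proximal point onto the solution set. The simplest treatment of the rate that we know, by Liao, Ding and Zheng \cite{LDZ}, takes Luque's inequality as an input. Further developments for maximal monotone operators, a generality that we do not pursue, are in \cite{Roc21,LRS}.

The proof of the error bound in \cite{LYST} uses the conjugacy and subdifferential theory of piecewise linear-quadratic functions, Robinson's theorem on polyhedral multifunctions \cite{Rob}, the framework of Zhou and So \cite{ZS}, and a comparison of two residuals. Drusvyatskiy and Lewis \cite{DL} streamlined such arguments by passing through quadratic growth, which they deduce from growth conditions on the components of the objective. For polyhedral problems, quadratic growth is usually obtained from Hoffman's bound \cite{Hof}; see, for example, \cite{BS}.

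The contributions of the present paper are the following.
\begin{itemize}
\item[1.] We prove \cite[Theorem 2.1]{LYST} in full from one subgradient inequality. Keeping the function values in that inequality removes two parts of the earlier proof: lower semicontinuity replaces the monotone operator theory, and a one-line bound on the duality gap replaces Luque's estimates. The contraction factor improves, and the solution set need not be bounded.
\item[2.] We prove \cite[Proposition 2.3]{LYST} in full without quoting any other error bound. The only property of a polyhedron that we use is that its cones of feasible directions are closed and finite in number.
\end{itemize}
The individual devices are classical and are credited in Remarks \ref{rem:ppa} and \ref{rem:eb}; the contribution is the shorter route. The results of \cite{LYST} on the proximal mapping of $\Delta^{\mathcal G,w}$, its generalized Jacobian and the semismooth Newton method concern the inner solver. They are neither used nor reproved here.

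Section \ref{sec:framework} recalls the algorithm and proves the convergence theorem. Section \ref{sec:eb} establishes the error bound and applies both results to exclusive lasso models. Section \ref{sec:conclusion} concludes.

\medskip
\noindent\textbf{Notation and preliminaries:}
The solution set of \eqref{eq:model} is denoted by $\Omega$ and is assumed to be nonempty. The optimal value is $f^*$. The symbols $\|\cdot\|$ and $\dist$ refer to the Euclidean norm, with $\dist(0,\emptyset)=+\infty$. For a fixed $\tau>0$, put
\[
\M:=I_n+\tau A^TA,\quad \zeta:=1+\tau\lambda_{\max}(A^TA),\quad
\|x\|_\M:=\sqrt{\langle x,\M x\rangle},\quad d(x):=\min_{z\in\Omega}\|x-z\|_\M .
\]
Thus $d(x)$ is the quantity written $\dist_\M(x,\Omega)$ in \cite{LYST}. The eigenvalues of $\M$ lie in $[1,\zeta]$, so
\begin{equation}\label{eq:norms}
\dist(x,\Omega)\le d(x)\le\sqrt\zeta\,\dist(x,\Omega),\qquad \|\M x\|\le\sqrt\zeta\,\|x\|_\M .
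\end{equation}
We use three textbook facts \cite{Mor,Roc70}.
\begin{itemize}
\item[(F1)] For $\sigma>0$ and $x\in\R^n$, the function $f+\frac1{2\sigma}\|\cdot-x\|_\M^2$ has a unique minimizer $y$, and $\M(x-y)/\sigma\in\partial f(y)$.
\item[(F2)] A real-valued convex function on a Euclidean space is Lipschitz on bounded sets.
\item[(F3)] If $z$ is the Euclidean projection of $x$ onto a nonempty closed convex set $S$, then $\langle x-z,z'-z\rangle\le0$ for all $z'\in S$.
\end{itemize}

\section{Convergence of the preconditioned PPA for exclusive lasso models}\label{sec:ppa}

We first treat the general model \eqref{eq:model}. The structure of $h$ and $p$ enters only afterwards, in the verification of the error bound.

\subsection{The algorithmic framework and its convergence}\label{sec:framework}

Given the iterate $x^k$ and a parameter $\sigma_k>0$, the algorithm approximately minimizes
\[
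f_k(x):=f(x)+\frac1{2\sigma_k}\|x-x^k\|_\M^2 .
\]
It does so by maximizing the Lagrangian dual function
\[
\psi_k(u):=\min_{x\in\R^n,\,s\in\R^m}\Big\{h(s)-\langle c,x\rangle+\lambda p(x)
+\frac{\|x-x^k\|^2+\tau\|s-Ax^k\|^2}{2\sigma_k}+\langle u,Ax-s\rangle\Big\}.
\]
The choice $s=Ax$ gives weak duality, which is all that we need to know about $\psi_k$:
\begin{equation}\label{eq:weak}
\psi_k(u)\le f_k(x),\qquad\forall\,u\in\R^m,\ x\in\R^n .
\end{equation}
Algorithm \ref{alg:ppa} is \cite[Algorithm 1]{LYST}, with both stopping criteria multiplied by $2\sigma_k$.

\begin{algorithm}[H]
\caption{The preconditioned PPA of \cite{LYST} for \eqref{eq:model}}\label{alg:ppa}
\begin{algorithmic}[1]
\STATE \textbf{Input}: $x^0\in\R^n$; $\tau>0$; a positive nondecreasing sequence $\sigma_k\uparrow\sigma_\infty\le\infty$; summable sequences $\epsilon_k\ge0$ and $\delta_k\in[0,1)$.
\FOR{$k=0,1,2,\dots$}
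\STATE Compute an approximate maximizer $u^{k+1}$ of $\psi_k$, and set
\[
x^{k+1}:=\underset{x\in\R^n}{\arg\min}\ \Big\{\sigma_k\lambda p(x)+\tfrac12\|x-(x^k+\sigma_kc-\sigma_kA^Tu^{k+1})\|^2\Big\}.
\]
The stopping criteria for the scaled gap $G_k:=2\sigma_k\big(f_k(x^{k+1})-\psi_k(u^{k+1})\big)$ are
\begin{align}
G_k&\le\epsilon_k^2,\tag{A}\label{A}\\
G_k&\le\delta_k^2\,\|x^{k+1}-x^k\|_\M^2.\tag{B}\label{B}
\end{align}
\ENDFOR
\end{algorithmic}
\end{algorithm}

The next theorem contains \cite[Theorem 2.1]{LYST}, which assumes in addition that $h$ is twice continuously differentiable and $\Omega$ is compact, and which gives the factor $\mu_k$.

\begin{theorem}\label{thm:main}
Let $\{x^k\}$ be generated by Algorithm \ref{alg:ppa}.
\begin{enumerate}
\item If \eqref{A} holds for every $k$, then $\{x^k\}$ is bounded and converges to a point of $\Omega$.
\item Put $r:=d(x^0)+\sum_{i=0}^\infty\epsilon_i$, and suppose that for some $\kappa>0$,
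\begin{equation}\label{eq:EB}
\dist(x,\Omega)\le\kappa\,\dist(0,\partial f(x))\qquad\text{whenever }\dist(x,\Omega)\le r .
\end{equation}
Put $\theta_k:=\kappa\zeta(\sigma_k^2+\kappa^2\zeta^2)^{-1/2}$. If \eqref{A} and \eqref{B} hold for every $k$, then for all $k\ge0$,
\[
d(x^{k+1})\le\nu_k\,d(x^k),\qquad\text{where}\quad
\nu_k:=\theta_k+\frac{\delta_k}{\sqrt{1-\delta_k^2}}\ \le\ \mu_k:=\frac{\delta_k+(1+\delta_k)\theta_k}{1-\delta_k}.
\]
Both $\nu_k$ and $\mu_k$ tend to $\mu_\infty:=\kappa\zeta(\sigma_\infty^2+\kappa^2\zeta^2)^{-1/2}<1$, which is $0$ if $\sigma_\infty=\infty$.
\end{enumerate}
\end{theorem}

\begin{proof}
Normalize the subproblem by setting
\[
F_k(z):=2\sigma_k\big(f_k(z)-f^*\big)=2\sigma_k\big(f(z)-f^*\big)+\|z-x^k\|_\M^2,
\]
a sum of two nonnegative terms. Let $y^k$ be its minimizer. By (F1), $v^k:=\M(x^k-y^k)/\sigma_k$ belongs to $\partial f(y^k)$. Expanding the squares gives, for every $z$,
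\begin{equation}\label{eq:key}
F_k(z)-F_k(y^k)-\|z-y^k\|_\M^2=2\sigma_k\big(f(z)-f(y^k)-\langle v^k,z-y^k\rangle\big)\ge0 .
\end{equation}
We evaluate this at $z=x^{k+1}$, using \eqref{eq:weak}, and at $z\in\Omega$:
\begin{gather}
\|x^{k+1}-y^k\|_\M^2\le F_k(x^{k+1})-F_k(y^k)\le G_k,\label{eq:iterate}\\
F_k(y^k)+\|y^k-z\|_\M^2\le\|x^k-z\|_\M^2,\qquad\forall\,z\in\Omega.\label{eq:solution}
\end{gather}

\emph{Part 1.} Let $z\in\Omega$. By \eqref{A}, \eqref{eq:iterate} and \eqref{eq:solution},
\begin{equation}\label{eq:fejer}
\|x^{k+1}-z\|_\M-\epsilon_k\le\|y^k-z\|_\M\le\|x^k-z\|_\M .
\end{equation}
Hence $\|x^k-z\|_\M+\sum_{i\ge k}\epsilon_i$ is nonincreasing, and $\|x^k-z\|_\M$ and $\|y^k-z\|_\M$ have a common finite limit. Then \eqref{eq:solution} gives $2\sigma_0(f(y^k)-f^*)\le F_k(y^k)\to0$. The bounded sequence $\{y^k\}$ has a cluster point $x^*$, which lies in $\Omega$ because $f$ is lower semicontinuous. For $z=x^*$ the common limit is $0$, so $x^k\to x^*$.

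\emph{Part 2.} Taking the infimum over $z\in\Omega$ in \eqref{eq:solution} yields
\begin{equation}\label{eq:dist}
F_k(y^k)+d(y^k)^2\le d(x^k)^2,
\end{equation}
and doing so in \eqref{eq:fejer} yields $d(y^k)\le d(x^k)\le d(x^0)+\sum_{i<k}\epsilon_i\le r$. In view of \eqref{eq:norms}, the error bound \eqref{eq:EB} applies at $y^k$, and
\[
d(y^k)^2\le\zeta\kappa^2\|v^k\|^2\le\frac{\kappa^2\zeta^2}{\sigma_k^2}\,\|y^k-x^k\|_\M^2\le\frac{\kappa^2\zeta^2}{\sigma_k^2}\,F_k(y^k).
\]
With \eqref{eq:dist}, this gives $d(y^k)\le\theta_k\,d(x^k)$. Next, by \eqref{B}, \eqref{eq:iterate} and \eqref{eq:dist},
\begin{equation}\label{eq:gap}
G_k\le\delta_k^2\,F_k(x^{k+1})\le\delta_k^2\big(F_k(y^k)+G_k\big)\le\delta_k^2\big(d(x^k)^2+G_k\big).
\end{equation}
Thus $G_k\le\delta_k^2\,d(x^k)^2/(1-\delta_k^2)$, and \eqref{eq:iterate} gives
\[
d(x^{k+1})\le d(y^k)+\sqrt{G_k}\le\nu_k\,d(x^k).
\]
Finally, $\nu_k\le\mu_k$ because $1+\delta_k\ge1-\delta_k$ and $\sqrt{1-\delta_k^2}\ge1-\delta_k$. The limits follow from $\delta_k\to0$ and $\sigma_k\to\sigma_\infty$.
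\end{proof}

\begin{remark}\label{rem:ppa}
Inequality \eqref{eq:key} is the classical three-point inequality; see, for example, G\"uler \cite{Gul}. In \cite{LYST} it is used only at $z=x^{k+1}$, to obtain \eqref{eq:iterate}, after which the function values are discarded and \cite{LST} is invoked. Part 1 is a quasi-Fej\'er argument of the kind found in \cite{Roc76,Aus}. The estimate $d(y^k)\le\theta_kd(x^k)$ for the exact step is that of \cite{Roc76,Luq,LST}. In \eqref{eq:gap} the error is absorbed by the proximal term, as in the analysis of relative error methods \cite{SS,TSS}. This line replaces Luque's estimates and accounts for the better factor. For instance, the tolerance $\delta_0=1/2$ suggested in \cite{LYST} gives $\mu_0=1+3\theta_0$, whereas $\nu_0=1/\sqrt3+\theta_0$.
\end{remark}

\subsection{Error bound conditions for piecewise linear-quadratic regularizers}\label{sec:eb}

It remains to verify \eqref{eq:EB} for the models of interest. Recall that $p$ is \emph{piecewise linear-quadratic} if $\dom p$ is a finite union of polyhedra, called pieces, on each of which $p$ agrees with a polynomial of degree at most two. We first show that $f$ grows quadratically away from $\Omega$. The idea is that slower growth would produce a direction that stays in the solution set and is also a limit of normals to it.

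\begin{proposition}\label{prop:growth}
Let $p$ be piecewise linear-quadratic, and let $h$ be strongly convex on every compact convex set. Then for every bounded set $K\subset\R^n$ there exists $\alpha>0$ such that
\[
f(x)-f^*\ge\alpha\,\dist(x,\Omega)^2,\qquad\forall\,x\in K .
\]
\end{proposition}

\begin{proof}
Suppose not. Then there are points $x_j\in K$ and positive numbers $\eta_j\to0$ with $f(x_j)-f^*<\eta_j\dist(x_j,\Omega)^2$. In particular, $x_j\in\dom p\setminus\Omega$ and $f(x_j)\to f^*$. Passing to a subsequence, we may assume that all $x_j$ lie in one piece $C$. The closed convex set $S:=\Omega\cap C$ contains every cluster point of $\{x_j\}$, so it is nonempty. Let $z_j$ be the projection of $x_j$ onto $S$, and write $x_j=z_j+t_je_j$ with $t_j>0$ and $\|e_j\|=1$. The sequences $\{z_j\}$ and $\{t_j\}$ are bounded, and
\begin{equation}\label{eq:slow}
0\le f(x_j)-f(z_j)\le\eta_jt_j^2 .
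\end{equation}
If $C=\{x: Ex\le q\}$, then the cone of feasible directions of $C$ at a point is $\{e: E_Ie\le0\}$, where $I$ is the set of rows active at that point. These cones are closed and finite in number. Passing to a further subsequence, we may assume that this cone is the same at every $z_j$ and that $e_j\to e$. The cone contains all $e_j$, so $e$ is a feasible direction of $C$ at every $z_j$.

We claim that $f$ is constant along $e$ within $C$. The quadratic polynomial that represents $\lambda p-\langle c,\cdot\rangle$ on $C$ is convex on $C$, hence on the affine hull of $C$. Composing it with the projection onto this hull makes it convex on $\R^n$ without changing it on $C$, so we may write it as $\|Rx\|^2+\langle a,x\rangle+a_0$. Therefore
\[
f(x)=H(Bx)+\langle a,x\rangle\quad\text{on }C,\qquad
Bx:=(Ax,Rx),\quad H(s,s'):=h(s)+\|s'\|^2+a_0 .
\]
On a closed ball containing all $Bx_j$ and $Bz_j$, the function $H$ is strongly convex and, by (F2), Lipschitz with some constant $L$. Strong convexity and \eqref{eq:slow} give, for some $\gamma>0$ independent of $j$,
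\[
f^*\le f\Big(\frac{x_j+z_j}2\Big)\le f^*+\frac{\eta_jt_j^2}2-\gamma\,t_j^2\|Be_j\|^2 ,
\]
so $Be_j\to0$. Using \eqref{eq:slow} again,
\[
|\langle a,e_j\rangle|\le\frac{f(x_j)-f(z_j)+|H(Bx_j)-H(Bz_j)|}{t_j}\le\eta_jt_j+L\|Be_j\|\to0 .
\]
Thus $Be=0$ and $\langle a,e\rangle=0$, which proves the claim.

Consequently, for each $j$ we have $z_j+te\in S$ for all small $t>0$. By (F3), $\langle e_j,e\rangle\le0$. This contradicts $\langle e_j,e\rangle\to\|e\|^2=1$.
\end{proof}

We now obtain \cite[Proposition 2.3]{LYST}. The compactness of $\Omega$ is a standing assumption in that paper.

\begin{proposition}\label{prop:EB}
Let $\Omega$ be compact, let $p$ be piecewise linear-quadratic, and let $h$ be strongly convex on every compact convex set. Then \eqref{eq:EB} holds for some $\kappa>0$. The assumption on $h$ covers
\begin{itemize}
\item[(1)] the least squares loss $h(s)=\frac12\|s-b\|^2$, with $b\in\R^m$;
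\item[(2)] the logistic loss $h(s)=\sum_{i=1}^m\log(1+\exp(-b_is_i))$, with $b\in\{-1,1\}^m$.
\end{itemize}
\end{proposition}

\begin{proof}
Let $\alpha$ be given by Proposition \ref{prop:growth} for the bounded set $K=\{x:\dist(x,\Omega)\le r\}$. Take $x\in K$ and $v\in\partial f(x)$, and let $z$ be the projection of $x$ onto $\Omega$. Then
\[
\alpha\|x-z\|^2\le f(x)-f(z)\le\langle v,x-z\rangle\le\|v\|\,\|x-z\| .
\]
This proves \eqref{eq:EB} with $\kappa=1/\alpha$. The two losses have continuous positive definite Hessians, so they are strongly convex on compact convex sets.
\end{proof}

For $p=\Delta^{\mathcal G,w}$, the assumptions on $p$ and $\Omega$ hold automatically. On each closed orthant, $\Delta^{\mathcal G,w}$ is a sum of squares of linear forms, so it is piecewise linear-quadratic. Moreover, $\Delta^{\mathcal G,w}(x)\ge(\min_iw_i)^2\|x\|^2$ and $h$ has an affine minorant. Hence $f$ is coercive, and $\Omega$ is nonempty and compact. Both parts of Theorem \ref{thm:main} therefore apply to weighted exclusive lasso models with either loss, and the rate is superlinear when $\sigma_k\to\infty$.

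\begin{remark}\label{rem:eb}
Deriving the error bound from quadratic growth follows \cite{DL}, and working piece by piece is customary for piecewise quadratic functions; see \cite{Li}. The limit of normalized directions is the standard device in proofs of second-order sufficient conditions \cite{BoS}. The midpoint estimate is a quantitative form of the usual proof that $Ax$ is constant on $\Omega$; see \cite[Proposition 1]{ZS}.
\end{remark}

\begin{remark}
For these exclusive lasso models, superlinear decrease of $d(x^k)$ with a cruder factor needs neither \eqref{A} nor $\delta_k\to0$. If \eqref{B} holds with $\delta_k\le1$, then \eqref{eq:weak} gives $f(x^{k+1})\le\psi_k(u^{k+1})\le f_k(z)$ for all $z$. The choice $z=x^k$ keeps the iterates in the bounded set $K=\{x:f(x)\le f(x^0)\}$. Choosing $z\in\Omega$ nearest to $x^k$ in the norm $\|\cdot\|_\M$, and applying Proposition \ref{prop:growth} and \eqref{eq:norms}, we get
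\[
d(x^{k+1})^2\le\frac\zeta\alpha\big(f(x^{k+1})-f^*\big)\le\frac{\zeta}{2\alpha\sigma_k}\,d(x^k)^2 .
\]
The factor tends to zero when $\sigma_k\to\infty$. Superlinear convergence under a fixed relative tolerance was shown earlier by Tomioka, Suzuki and Sugiyama \cite{TSS} for their dual augmented Lagrangian method.
\end{remark}

\section{Conclusion}\label{sec:conclusion}

The convergence theorem of \cite{LYST} follows from two evaluations of the three-point inequality, with a contraction factor that is never worse than the original one. The error bound that it requires follows from one compactness argument on a polyhedral piece. The superlinear convergence of the preconditioned PPA for exclusive lasso models thus rests on elementary convex analysis alone.

\end{document}
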